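\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{On the expansion guaranteed by girth in left regular LDPC codes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chilappagari, Nguyen, Vasi\'{c} and Marcellin showed that in a $\gamma$-left regular Tanner graph of girth $2g'$, every set of variable nodes smaller than the Moore bound $n_0(\gamma/2,g')$ expands by a factor of $3\gamma/4$. Their proof relies on the Moore bound for irregular graphs. We give a short, self-contained proof with the same threshold. The random walk and convexity arguments behind that bound are replaced by one eigenvector and an induction based on the two-term Cauchy--Schwarz inequality.
\end{abstract}

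\section{Introduction}
The number of errors that an iterative decoder is certain to correct in a low-density parity-check (LDPC) code \cite{gallager} depends on the Tanner graph of the code. Sipser and Spielman \cite{spielman} showed that, for column weight $\gamma$, bit flipping corrects all small error patterns if small sets of variable nodes expand by a factor of more than $3\gamma/4$. Expansion is hard to verify, whereas girth is easy to compute. Chilappagari \textit{et al.} \cite[Theorem 3]{source} connected the two by proving that girth $2g'$ forces this expansion for all sets of fewer than $n_0(\gamma/2,g')$ variable nodes, where $n_0$ is the Moore bound. The same proof appears in \cite{journal}, where the assumption $\gamma\geq 4$ that it needs is made explicit.

That proof passes to an auxiliary graph and then quotes the Moore bound for irregular graphs of Alon, Hoory and Linial \cite{ahl}, which carries the difficulty. The argument of \cite{ahl} deletes the nodes of degree less than two and sets up a stationary non-backtracking random walk. It then applies the weighted arithmetic--geometric mean inequality over all walks, followed by Jensen's inequality for $y\log(y-1)$. Babu and Radhakrishnan \cite{babu} restated this argument in terms of entropy (see also the survey \cite{reiher}). These are the simplest proofs of the exact bound that we know.

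Spectral arguments have given asymptotic forms of the bound. Hsieh, Kothari and Mohanty \cite[Appendix A]{hkm} used the matrix of the Ihara--Bass formula \cite{bass} to recover the leading term $2\log_{d-1}n$ in the upper bound on the girth of a graph with $n$ nodes and average degree $d>2$. Hsieh \textit{et al.} \cite{hmmp} extended this to the non-backtracking spectral radius. Hoory \cite[Theorem 2.4]{hoory} used a Perron eigenvector to count non-backtracking walks up to constants that depend on the graph.

In this paper, we prove the theorem of \cite{source} for every column weight, with its exact threshold, and without using \cite{ahl}. We take the matrix used in \cite{hkm} and count walks from the node at which its extreme eigenvector is largest. The step that we believe to be new is Lemma \ref{walks}, a short induction which makes this count sharp. The auxiliary graph is that of \cite{source}, and the use of non-backtracking walks goes back to the classical Moore bound \cite{biggs}.

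Section \ref{prelim} fixes the notation and recalls the link between expansion and decoding. Section \ref{main} contains the proof, and Section \ref{discussion} compares it with the earlier one.

\section{Preliminaries}\label{prelim}
This section collects the terminology for graphs and codes.

\subsection{Notation for Graphs and Walks}
Graphs are finite, and simple unless stated otherwise. We write $u\sim v$ if $u$ and $v$ are adjacent, and $N(S)$ for the set of nodes with a neighbor in $S$. A graph with $k$ nodes and $m$ edges has average degree $2m/k$. Its girth is the length of a shortest cycle. A walk $v_0,v_1,\ldots,v_j$ has length $j$ and is \textit{non-backtracking} if $v_{i+1}\neq v_{i-1}$ for $0<i<j$. In a tree, every such walk is a path. Given its first node, it is therefore determined by its last node, and also by its last (undirected) edge.

\subsection{LDPC Codes, Bit Flipping and Expansion}
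A Tanner graph is a bipartite graph on variable nodes and check nodes. The codewords are the binary assignments to the variable nodes which satisfy every check, that is, give its neighbors an even sum. The graph is \textit{$\gamma$-left regular} if each variable node has degree $\gamma$. In each round, the parallel bit flipping algorithm flips all variables for which a strict majority of the adjacent checks are unsatisfied. The following result is needed only for Corollary \ref{decoding}.

\begin{te}\label{ss}\cite[Theorem 11]{spielman}
Suppose that in a $\gamma$-left regular Tanner graph, $|N(S)|>3\gamma|S|/4$ for every nonempty set $S$ of at most $K$ variable nodes. Then parallel bit flipping corrects every pattern of at most $K/2$ errors.
\end{te}

The statement in \cite{spielman} also assumes equal check degrees. As noted in \cite{source}, its proof does not use this.

\section{Girth, Walks and Expansion}\label{main}
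In this section, we show that a set which fails to expand yields a dense graph without short cycles, and we find a node of that graph at which many walks start. Two definitions are needed.

\subsection{Definitions}
\begin{defn}\label{moore}
For real $d\geq 1$, put $q=d-1$ and $s_j=1+q+\cdots+q^{j-1}$. The \textit{Moore bound} \cite[p.~180]{biggs} is given, for $r\geq 1$, by
\[
n_0(d,2r+1)=1+d\,s_r,\qquad n_0(d,2r)=2s_r.
\]
\end{defn}
\textit{Notes:}
\begin{enumerate}
\item $n_0(d,g)$ is nondecreasing in $d$. Also, $n_0(d,2)=2$ and $n_0(2,g)=g$.
\item If $d<2$, then $s_r\leq 1/(2-d)$, and hence $n_0(d,g)\leq 2/(2-d)$.
\end{enumerate}

\begin{defn}\label{contracted}
Let $S$ be a set of variable nodes in a $\gamma$-left regular Tanner graph $G$ of girth $2g'$. For each check $c\in N(S)$, choose a neighbor $\pi(c)\in S$. The \textit{contracted graph} $H$ has node set $S$. For each edge $(v,c)$ of $G$ with $v\in S$ and $v\neq\pi(c)$, it has one edge joining $v$ to $\pi(c)$. Parallel edges are kept and count as cycles of length two.
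\end{defn}
\textit{Notes:}
\begin{enumerate}
\item This is the construction called the inverse edge-vertex incidence graph in \cite{source}.
\item $H$ has exactly $\gamma|S|-|N(S)|$ edges.
\item $H$ has no cycle shorter than $g'$. Indeed, in a cycle of length $\ell$, replace each edge by its path $v,c,\pi(c)$. This gives a closed walk of length $2\ell$ in $G$ which uses each of these edges $(v,c)$ exactly once. Such a walk contains a cycle, so $2\ell\geq 2g'$.
\end{enumerate}

\subsection{The Main Theorem}
\begin{te}\label{expansion}\cite[Theorem 3]{source}
Let $G$ be a $\gamma$-left regular Tanner graph of girth $2g'$. If $S$ is a set of $k$ variable nodes and $1\leq k<n_0(\gamma/2,g')$, then $|N(S)|>3\gamma k/4$.
\end{te}
\begin{IEEEproof}
We assume that $|N(S)|\leq 3\gamma k/4$ and show that $k\geq n_0(\gamma/2,g')$. Since $G$ has a cycle, $\gamma\geq 2$. A single variable node has $\gamma$ neighbors, so $k\geq 2$, which settles the case $g'=2$.

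For $g'\geq 3$, the contracted graph $H$ is simple. It has $m\geq\gamma k/4$ edges, so its average degree $d=2m/k$ is at least $\gamma/2$. It therefore suffices to prove that
\begin{equation}\label{goal}
k\geq n_0(d,g').
\end{equation}
If $d<2$, then $k\geq k/(k-m)=2/(2-d)$. If $d=2$, then $H$ has a cycle and $k\geq g'$. In both cases (\ref{goal}) follows from the notes to Definition \ref{moore}. From now on $q=d-1>1$, and adjacency refers to $H$.

\begin{lema}\label{weights}
There are numbers $x_v\in[0,1]$, $v\in S$, with maximum $1$, such that the weights $f(u,v)=qx_v-x_u$ satisfy
\begin{equation}\label{node}
\sum_{w\sim v}f(v,w)\geq(q^2-1)\,x_v\quad\mbox{for all }v\in S.
\end{equation}
\end{lema}
\begin{IEEEproof}
Let $M=qA-D$, where $A$ is the adjacency matrix of $H$ and $D$ is the diagonal matrix of degrees. Let $x\neq 0$ maximize $x^TMx/x^Tx$, and call the maximum $\theta$. As $M$ is symmetric, $Mx=\theta x$. Taking absolute values of the entries of $x$ cannot decrease the quotient, so we may take $x\geq 0$, with largest entry $1$. The all-ones vector shows that $\theta\geq qd-d=q^2-1$. The left side of (\ref{node}) is $(Mx)_v=\theta x_v$.
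\end{IEEEproof}

For $u\sim v$, let $W_j(u,v)$ be the number of non-backtracking walks of length at most $j$ whose first step is from $u$ to $v$.

\begin{lema}\label{walks}
For all $u\sim v$ and $j\geq 1$,
\[
W_j(u,v)\geq f(u,v)\,\frac{s_j^2}{q^j-x_u}.
\]
\end{lema}
\begin{IEEEproof}
The denominator is positive, so the claim is trivial unless $a=f(u,v)>0$. For $j=1$ it says that $a\leq q-x_u$, which holds since $x_v\leq 1$. To pass from $j$ to $j+1$, subtract $f(v,u)=qx_u-x_v$ from (\ref{node}) to get
\[
\sum_{w\sim v,\;w\neq u}f(v,w)\geq q^2x_v-qx_u=qa.
\]
The induction hypothesis now gives
\begin{align*}
W_{j+1}(u,v)&=1+\sum_{w\sim v,\;w\neq u}W_j(v,w)\\
&\geq 1+\frac{qa\,s_j^2}{q^j-x_v}\\
&=a\left(\frac{1}{a}+\frac{(qs_j)^2}{q^{j+1}-qx_v}\right)\\
&\geq a\,\frac{(1+qs_j)^2}{a+q^{j+1}-qx_v}
=a\,\frac{s_{j+1}^2}{q^{j+1}-x_u}.
\end{align*}
The last inequality is Cauchy--Schwarz in the form $1/a+y^2/b\geq(1+y)^2/(a+b)$ for $a,b>0$.
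\end{IEEEproof}

To finish, choose $z$ with $x_z=1$ and let $r=\lfloor g'/2\rfloor$. By the two lemmas, the number of non-backtracking walks from $z$ with lengths $1,\ldots,r$ is
\begin{equation}\label{count}
\sum_{v\sim z}W_r(z,v)\geq\frac{(q^2-1)\,s_r^2}{q^r-1}=d\,s_r.
\end{equation}
Any two walks from $z$ which together use fewer than $g'$ edges form a tree.

If $g'=2r+1$, this applies to every pair of walks of length at most $r$. The walks counted in (\ref{count}) and the walk of length zero thus end at distinct nodes, so $k\geq 1+d\,s_r$.

If $g'=2r$, it applies to every such pair with a common edge. The walks counted in (\ref{count}) thus have distinct last edges, so $m\geq d\,s_r$ and $k=2m/d\geq 2s_r$.

This proves (\ref{goal}) and the theorem.
\end{IEEEproof}

The decoding guarantee of \cite{source} follows from Theorems \ref{ss} and \ref{expansion} with $K=2t$.

\begin{cor}\label{decoding}
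For a code whose Tanner graph is $\gamma$-left regular with girth $2g'$, parallel bit flipping corrects every pattern of $t<n_0(\gamma/2,g')/2$ errors.
\end{cor}

\section{Discussion}\label{discussion}
Apart from elementary algebra and graph theory, the proof of Theorem \ref{expansion} uses one fact: a maximizer of the Rayleigh quotient of a symmetric matrix is an eigenvector. Compared with \cite{ahl,babu}, it needs no deletion of low degree nodes, no probability distribution on walks, and no logarithms or convexity estimates. The single count (\ref{count}) serves both parities of $g'$. The reduced graph, the extremal function and the two lemmas of \cite{source} are replaced by the exact edge count of $H$.

Some form of the Moore bound for irregular graphs has to be proved along the way. To see this, take a graph of girth $g'$ with $k$ nodes, $m\geq\gamma k/4$ edges and maximum degree at most $\gamma$. Place a check on each edge, and add checks of degree one until every original node has degree $\gamma$. The $k$ original nodes then have $\gamma k-m\leq 3\gamma k/4$ neighbors, so Theorem \ref{expansion} forces $k\geq n_0(\gamma/2,g')$. Our proof of (\ref{goal}) uses only the average degree and girth of $H$, so it proves the Moore bound of \cite{ahl} as well.

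The choices in Lemma \ref{weights} have a known origin. At $\tau=1/q$, the Ihara--Bass matrix $I-\tau A+\tau^2(D-I)$ equals $\tau^2((q^2-1)I-M)$, and testing it on the all-ones vector is how the average degree enters in \cite{hkm}. The map from $x$ to $f$ is the standard one that takes null vectors of this matrix to eigenvectors of the non-backtracking matrix (see \cite{bass,afh}). None of this theory is needed in the proof.

Finally, the arguments of \cite{ahl,babu} bound the number of walks of each length separately, on average over the starting point. Inequality (\ref{count}) is a statement of a different kind. In any graph of average degree $d>2$, it holds at one node $z$ for all $r$ at once. For this it is essential to count the lengths together. In $K_{2,3}$, where $d=12/5$, a node of degree two starts $2<d$ walks of length one, and a node of degree three starts $3<d(d-1)$ non-backtracking walks of length two.

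\end{document}
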